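# Acceleration by Alternating Weak Nonnegative Splittings of Different Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternating iteration with weak nonnegative splittings of a monotone matrix converges if all the splittings have the same type, and it may fail otherwise. We show that, for Stieltjes matrices, mixing the two types can instead accelerate convergence. Every Stieltjes matrix with Jacobi spectral radius $\mu$ has two splittings, one of each type, whose alternation has spectral radius less than $1-\frac12\sqrt{1-\mu^2}$. No overrelaxation is used, and an iteration costs $O(\log\frac{2}{1-\mu})$ matrix-vector products. We also consider uniformly elliptic $(2d+1)$-point operators on a cube with $n=(m-1)^d$ unknowns, where $d\ge2$ and $m$ is a power of two. With $p$ processors, splittings of both types of $2\times2$ principal submatrices halve the energy norm of every error in $O(n/p+m)$ synchronous rounds and with $O(n)$ work. This is optimal among rounds of bounded range. Such rounds need $\Omega(m^{d+2}/p)$ steps if they all have the same type, and $\Omega(m^{1+d/2}/\sqrt p)$ steps if none increases the energy norm, as in the $P$-regular case.

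## 1. Introduction

Let $A$ be a large sparse nonsingular matrix of order $n$, and consider the linear system

$$Ax=b. \tag{1}$$

A splitting $A=M-N$ defines, with $B=M^{-1}$, the step

$$x\leftarrow x+B(b-Ax), \tag{2}$$

which multiplies the error by $T=I-BA$. An alternating method performs several such steps in succession, so its iteration matrix is a product $T_q\cdots T_1$.

The theory of a single splitting can be found in Varga [16], Young [20] and Woźnicki [18]. Parallel versions are due to O'Leary and White [12] and to Bru, Elsner and Neumann [3]. Benzi and Szyld [1] study the alternation of two splittings. Climent, Perea, Tortosa and Zamora [5] allow any number of splittings and combine alternation with multisplitting, in search of more efficient parallel methods. They prove that alternation converges when the splittings of a monotone matrix are weak nonnegative *of the same type*, and when the splittings of a symmetric positive definite matrix are $P$-regular. Their comparison theorems give conditions under which alternation is no slower than its components. Their Example 1 shows that a splitting of the first type followed by one of the second type need not converge.

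These results leave open how much alternation can gain. Known accelerations that keep the form (2) use relaxation factors larger than one. This is true of successive overrelaxation (SOR) [20] and Kahan's extension of it to Stieltjes matrices (see [16]), of the scheduled Jacobi method of Yang and Mittal [19], and of the block method of Peng and Yin [15]. Without overrelaxation, Frommer and Szyld [10] analyze greedy and random orders. Florescu, Peres and Rácz [8] show that no order of point relaxations transports a nonnegative residual on a grid faster than diffusion does, up to a constant factor.

We show that the mixed case excluded in [5] can break the diffusive limit, and that on the model problem it reaches the optimal parallel complexity. Section 2 contains the definitions. In Section 3 we obtain a square-root rate from two underrelaxed block Gauss–Seidel splittings of different types (Theorem 1). For any Stieltjes matrix the block solves can be removed at a logarithmic cost (Theorem 2). We then prove that, for a Stieltjes matrix, *any* step on a connected set of unknowns, placed between two relaxations of one of them, factors into weak nonnegative splittings of $2\times2$ submatrices (Theorem 3).

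Sections 4 and 5 concern uniformly elliptic operators on a cubic grid of side $m=2^L$ in dimension $d\ge2$, and rounds of bounded range. For example, with $p=m^{d-1}$ processors, Theorems 4 and 5 give the following numbers of rounds for halving the energy norm of every error.

| Rounds allowed | Number needed |
|---|---|
| weak nonnegative, all of one type | $\Omega(m^3)$ |
| nonexpansive in energy, as in the $P$-regular case | $\Omega(m^{3/2})$ |
| weak nonnegative, both types allowed | $\Theta(m)$ |
| arbitrary | $\Theta(m)$ |

Section 6 evaluates Theorem 1 on the test problem of [5]. Exact arithmetic is assumed throughout.

## 2. Preliminary results

Inequalities between matrices or vectors are entrywise. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $A_S$ for the principal submatrix with indices in $S$. A nonsingular **M-matrix** has nonpositive off-diagonal entries and a nonnegative inverse. A **Stieltjes matrix** is a symmetric nonsingular M-matrix, and it is positive definite. Its graph has an edge $\{i,j\}$ whenever $a_{ij}<0$.

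For a Stieltjes matrix we put $\langle x,y\rangle_A=x^TAy$, with energy norm $\|\cdot\|_A$. Orthogonality and adjoints refer to this inner product. Thus $(I-BA)^*=I-B^TA$, and $v^*=v^TA$ for a vector $v$.

**Definition 1.** The step (2) is

- of the **first type** if $B\ge0$ and $I-BA\ge0$;
- of the **second type** if $B\ge0$ and $I-AB\ge0$;
- **nonexpansive** if $\|I-BA\|_A\le1$.

For $B=M^{-1}$, the first two conditions define the weak nonnegative splittings of the first and second type. A splitting of a symmetric positive definite matrix is $P$-regular exactly when $\|I-M^{-1}A\|_A<1$ (see [9]). We allow singular $B$ because a step may leave some unknowns untouched. If $A$ is symmetric, transposing $B$ exchanges the two types.

A step is **supported on $S$** if $B$ vanishes outside $S\times S$.

**Lemma 1.** Let $A$ be a nonsingular M-matrix.

(i) A composition of steps of one type is of that type.

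(ii) Let $W$ be diagonal with $0\le W\le I$. If $B$ is of the first type, so is $WB$. If $B$ is of the second type, so is $BW$.

(iii) If a step is supported on $S$ and $B_S$ is of a given type for $A_S$, then $B$ is of that type for $A$.

*Proof.* (i) The step $B_1$ followed by $B_2$ has the matrix

$$B=B_2+(I-B_2A)B_1=B_1+B_2(I-AB_1).$$

Moreover, $I-BA=(I-B_2A)(I-B_1A)$ and $I-AB=(I-AB_2)(I-AB_1)$.

(ii) We have $I-WBA=(I-W)+W(I-BA)$ and $I-ABW=(I-W)+(I-AB)W$.

(iii) This holds because the off-diagonal entries of $A$ are nonpositive. $\square$

The operations in (ii) are the post-weighting and pre-weighting of multisplitting theory; see White [17].

Now let $A$ be a Stieltjes matrix and $V_S=\operatorname{span}\{e_i:i\in S\}$. The iteration matrices of the steps supported on $S$ are exactly the linear maps of $V_S$, extended by the identity on $V_S^\perp$. On $V_S$ such a map has the matrix $I-B_SA_S$. We often identify a step with its iteration matrix.

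The choice $B_S=A_S^{-1}$ gives the exact relaxation $Z_S$ of the unknowns in $S$. It is the orthogonal projection onto $V_S^\perp$, and it is of both types. We abbreviate $Z_{\{i\}}$ to $Z_i$.

**Definition 2.** A step is **elementary** if it is supported on an edge $S$ and $B_S=M^{-1}$, where $A_S=M-N$ is a weak nonnegative splitting of either type.

## 3. Sequential alternating iterative methods of mixed type

### 3.1. Two splittings

Partition a nonsingular M-matrix into $2\times2$ blocks, and let $M$ be its block lower triangular part. Write the block Jacobi matrix as

$$J=\begin{bmatrix}0&J_{12}\\J_{21}&0\end{bmatrix},\qquad J_{12}=-A_{11}^{-1}A_{12},\quad J_{21}=-A_{22}^{-1}A_{21}.$$

For $0<\theta\le1$ define two splittings by

$$M_1^{-1}=\begin{bmatrix}\theta I&0\\0&I\end{bmatrix}M^{-1},\qquad
M_2^{-1}=M^{-1}\begin{bmatrix}I&0\\0&\theta I\end{bmatrix}, \tag{3}$$

and put $T_j=I-M_j^{-1}A$. The first splitting damps part of the Gauss–Seidel correction. The second damps part of the residual from which that correction is computed.

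**Theorem 1.** Let $A$ be a nonsingular M-matrix for which $J$ has real eigenvalues, as is the case when $A$ is a Stieltjes matrix. Let $\mu=\rho(J)$ and $0<\theta\le\sqrt{1-\mu^2}$. Then the splittings (3) are weak nonnegative of the first and second type, respectively, and

$$\rho(T_1)=\rho(T_2)=\max\{1-\theta,\mu^2\},\qquad \rho(T_2T_1)=(1-\theta)\mu^2.$$

*Proof.* The block Gauss–Seidel splitting is regular, so it is of both types. The first assertion follows from Lemma 1(ii).

Put $a=1-\theta$ and $G=J_{21}J_{12}$. The eigenvalues of $G$ lie in $[0,\mu^2]$ and include $\mu^2$. Multiplication gives

$$T_1=\begin{bmatrix}aI&\theta J_{12}\\0&G\end{bmatrix},\quad
T_2=\begin{bmatrix}0&J_{12}\\-aJ_{21}&aI+G\end{bmatrix},\quad
T_2T_1=\begin{bmatrix}0&J_{12}G\\-a^2J_{21}&a^2G+G^2\end{bmatrix}.$$

The value of $\rho(T_1)$ is immediate. For $z\ne0$, the Schur complement of the leading block of $zI-T_2$ is $z^{-1}(z-a)(zI-G)$, which gives $\rho(T_2)$. For $zI-T_2T_1$ the Schur complement is

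$$z^{-1}\bigl(z^2I-zG(G+a^2I)+a^2G^2\bigr). \tag{4}$$

Hence the nonzero eigenvalues of $T_2T_1$ are the nonzero roots of

$$z^2-s(s+a^2)z+a^2s^2=0,$$

where $s$ runs over the eigenvalues of $G$. Since $0\le s+a^2\le1-\theta^2+(1-\theta)^2=2a$, the discriminant is nonpositive. Both roots therefore have modulus $as$. $\square$

This quadratic is that of a second-order method. The first block of unknowns stores information from the preceding iterate, much as in the cyclic Chebyshev method of Golub and Varga [11]. Here the extrapolation comes from the change of type.

The next result needs neither block solves nor a special ordering of the matrix.

**Theorem 2.** Let $A$ be a Stieltjes matrix, let $\mu$ be the spectral radius of its point Jacobi matrix, and let $\theta=\sqrt{1-\mu^2}$. There are weak nonnegative splittings of the first and second type whose iteration matrices satisfy

$$\rho(\widetilde T_2\widetilde T_1)<1-\theta/2.$$

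Each step can be performed at the cost of $O(\log(2/\theta))$ multiplications by $A$, with an absolute implied constant.

*Proof.* A symmetric positive diagonal scaling preserves types and iteration spectra. So we may assume $A=I-P$, where $P=P^T\ge0$ has zero diagonal. The case $P=0$ is trivial.

Let $v=A^{-1}\mathbf1>0$, so that $Pv\le v$. Choose a partition of the indices into two sets that maximizes the sum of $v_iP_{ij}v_j$ over the pairs it separates. Write $P=P_0+P_1+P_1^T$, with $P_0$ block diagonal and $P_1$ strictly block lower triangular. Moving one index to the other set cannot increase the sum, so $P_0v\le\frac12Pv\le\frac12v$. Therefore

$$\|P_0\|_2=\rho(P_0)\le\tfrac12.$$

By the comparison theorem for regular splittings [16], the block Jacobi radius is at most $\mu$. Theorem 1 thus applies with the present $\theta$.

Replace each block solve of the Gauss–Seidel step by $k$ point Jacobi steps on that block. This replaces $M^{-1}$ by

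$$\widetilde B=F_k+F_kP_1F_k,\qquad F_k=I+P_0+\dots+P_0^{k-1}.$$

A Jacobi step on a block is of both types, and so is $\widetilde B$ by Lemma 1(i). The matrix $\widetilde B$ is block triangular with nonsingular diagonal blocks. Substituting it for $M^{-1}$ in (3) therefore gives splittings of the two required types. Since $\|F_k\|_2\le2$, $\|P_1\|_2\le1$, $\|A\|_2\le2$ and $\|F_k-(I-P_0)^{-1}\|_2\le2^{1-k}$, we have

$$\|\widetilde T_2\widetilde T_1-T_2T_1\|_2\le C_12^{-k}$$

with an absolute constant $C_1$.

Let $|z|\ge1-\theta/2$. The eigenvalues of (4) have modulus at least $(|z|-a)^2/|z|\ge\theta^2/4$. The matrix $G$ is symmetrized by $A_{22}^{1/2}$, whose condition number is at most $\sqrt3$. Also $\|J_{12}\|_2,\|J_{21}\|_2\le2$ and $|z|\ge1/2$. Block inversion gives

$$\|(zI-T_2T_1)^{-1}\|_2\le C_2\theta^{-2}$$

with an absolute constant $C_2$. Take the least $k\ge1$ with $C_1C_22^{-k}<\theta^2$. Then $zI-\widetilde T_2\widetilde T_1$ is nonsingular for all these $z$. $\square$

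### 3.2. Arbitrarily many splittings

By Lemma 1, steps of one type generate only steps of that type. We now show that the two types together generate far more, beginning with a single edge.

**Lemma 2.** Let $A$ be a Stieltjes matrix and let $S$ be an edge. Every step supported on $S$ whose iteration matrix is singular is a product of elementary steps on $S$. The number of factors is bounded when $A_S$ ranges over a compact set of irreducible Stieltjes matrices and the step ranges over a bounded set.

*Proof.* After a diagonal scaling,

$$A_S=\begin{bmatrix}1&-a\\-a&1\end{bmatrix},\qquad
A_S^{-1}=\frac1{1-a^2}\begin{bmatrix}1&a\\a&1\end{bmatrix},\qquad 0<a<1.$$

We work with $2\times2$ iteration matrices and write $E_{ij}=e_ie_j^T$. The following are elementary.

(a) Every $X\ge0$ with entries at most $a/2$. Indeed, $(I-X)A_S^{-1}$ is nonnegative and nonsingular, so $X$ is of the first type.

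(b) The matrices $tE_{11}$ with $0\le t<1$, for the same reason.

(c) The matrix

$$K=\begin{bmatrix}1+a^2/2&-\kappa\\ \kappa&a^4/2\end{bmatrix},\qquad \kappa=a-a^3/2>0.$$

It equals $I-BA_S$ for the nonsingular matrix $B=(1-a^2)A_S^{-1}\operatorname{diag}(a^2/2,1)\ge0$. Since $I-A_SB$ is a nonnegative diagonal matrix, this step is of the second type.

Choose $t<1$ with $t(1+a^2/2)=1+a^2/4$. Then

$$(tE_{11}K)^N\,t'E_{11}=t'(1+a^2/4)^NE_{11},\qquad 0\le t'<1.$$

This produces every nonnegative multiple of $E_{11}$. Since $E_{11}KE_{21}=-\kappa E_{11}$ and $(a/2)E_{21}$ is elementary, we obtain every real multiple.

Let $f\in\mathbb R^2$ be a Euclidean unit vector. Up to sign, either $f\ge0$ or $f_1<0<f_2$. In the first case put $Y=fe_1^T$. In the second put $Y=XKE_{21}$, with $X=\operatorname{diag}(|f_1|/\kappa,\,2f_2/a^4)$. In both cases $Ye_1=f$.

Similarly, for a unit vector $g$ we have $e_1^TY'=g^T$ up to sign. Here $Y'=e_1g^T$ if $g\ge0$, and $Y'=KX'$ with a nonnegative diagonal $X'$ if $g_1>0>g_2$.

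By (a) and (c), there is an $\eta>0$, depending continuously on $a$ alone, such that $\eta Y$ and $\eta Y'$ are products of at most three elementary steps. Every singular matrix has the form

$$\gamma fg^T=(\eta Y)(\gamma\eta^{-2}E_{11})(\eta Y').$$

The required exponent $N$ is bounded when $\gamma$ is bounded and $a$ stays in a compact subset of $(0,1)$. $\square$

The following theorem recalls Erdos's factorization of singular matrices into idempotents [7]. In our case each factor must act on a single edge and satisfy sign conditions.

**Theorem 3.** Let $A$ be a Stieltjes matrix, let $S$ be a connected set of at least two indices, and let $h\in S$. If $T$ is the iteration matrix of any step supported on $S$, then $Z_hTZ_h$ is a product of elementary steps on edges of $S$. The number of factors is bounded when $A_S$ ranges over a compact set of Stieltjes matrices with a fixed graph and the step ranges over a bounded set.

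*Proof.* It suffices to treat one index $h\in S$. Indeed, let $h'$ be adjacent to $h$, and let $\Gamma$ be the reflection exchanging $e_h/\|e_h\|_A$ and $e_{h'}/\|e_{h'}\|_A$. It is supported on $\{h,h'\}$, and $\Gamma Z_h\Gamma=Z_{h'}$. Thus

$$Z_{h'}TZ_{h'}=(\Gamma Z_h)\,\bigl(Z_h(\Gamma T\Gamma)Z_h\bigr)\,(Z_h\Gamma),$$

and Lemma 2 applies to the outer factors.

We use induction on $|S|$, the case $|S|=2$ being Lemma 2. Let $k$ be a leaf of a spanning tree of $S$, let $h$ be its neighbor, and let $i$ be a neighbor of $h$ in $S'=S\setminus\{k\}$. Put

$$H=V_S\cap e_h^\perp,\qquad H'=V_{S'}\cap e_h^\perp.$$

Extend a linear map of $H$ by zero on $e_h$ and by the identity on $V_S^\perp$. Call the map *attainable* if this extension is a product of elementary steps on edges of $S$. Products of attainable maps are attainable, and we must show that every map is attainable. By induction, this holds for every map of $H'$, extended by the identity on its orthogonal complement in $H$.

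*Dilations.* Let $w$ and $w'$ be the unit vectors along $Z_he_i$ and $Z_he_k$. For every real $t$, the maps

$$D(t)=I+(t-1)ww^*,\qquad D'(t)=I+(t-1)w'w'^*$$

are attainable by Lemma 2, because their extensions are singular steps on $\{i,h\}$ and $\{h,k\}$. We have $w\in H'$, $w'\notin H'$, and

$$\langle Z_he_i,Z_he_k\rangle_A=a_{ik}-\frac{a_{ih}a_{hk}}{a_{hh}}<0.$$

Hence $w'=\gamma w+\sigma v$, where $v\perp w$ is a unit vector, $\gamma^2+\sigma^2=1$ and $\gamma\sigma\ne0$.

*Shears.* Let

$$Q=D'(3)\,D\!\left(-\frac{1+2\sigma^2}{2(1+\gamma^2)}\right)D'(2).$$

Both $Q$ and $Q^{-1}$ are products of three invertible dilations. In the basis $(w,v)$ of the plane on which they act,

$$Q_{21}=0,\qquad Q_{12}=\frac{5\gamma\sigma}{2(1+\gamma^2)},\qquad Q_{22}=\frac{2(1+2\sigma^2)}{1+\gamma^2}.$$

Consequently, for $t\ge1$,

$$D(t)\,Q\,D(1/t)\,Q^{-1}=I+\frac{5\gamma\sigma(t-1)}{4(1+2\sigma^2)}\,wv^*.$$

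This product and its inverse give $I+swv^*$ for every real $s$. Dilations are self-adjoint, so reversing the order of the factors gives $I+svw^*$.

Let $z\in H$ be a unit vector orthogonal to $H'$, and write $v=v'+\beta z$ with $v'\in H'$. Then $\beta\ne0$ and $v'\perp w$. The identities

$$(I+svw^*)(I-sv'w^*)=I+s\beta zw^*,\qquad (I+swv^*)(I-swv'^*)=I+s\beta wz^*$$

show that all shears $I+szw^*$ and $I+swz^*$ are attainable.

*All maps.* A rotation of the plane of $w$ and $z$ through an angle $|\varphi|\le\pi/2$ is a product of three such shears, with coefficients $-\tan(\varphi/2)$, $\sin\varphi$ and $-\tan(\varphi/2)$. Any rotation of this plane is a product of two of these.

If $O$ is an isometry of $H$, choose such a rotation $R$ and an isometry $O_1$ of $H'$ with $O_1Rz=Oz$. Then $(O_1R)^{-1}O$ fixes $z$, so it is an isometry of $H'$. Hence $O$ is attainable. By the singular value decomposition, every map $X$ of $H$ is a product of isometries and of $\dim H$ dilations $D(t)$ with $0\le t\le\|X\|_A$.

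Finally, the number of uses of Lemma 2 is bounded in terms of $|S|$. The quantities $|\gamma|,|\sigma|,|\beta|$ are positive continuous functions of $A_S$. Thus all the steps to which Lemma 2 or the induction hypothesis is applied remain bounded on the stated sets. This proves the uniformity. $\square$

Taking $S=\{1,\dots,n\}$ shows how general the phenomenon in [5, Example 1] is.

**Corollary 1.** Let $A$ be an irreducible Stieltjes matrix of order $n\ge2$. Every real monic polynomial of degree $n$ that vanishes at zero is the characteristic polynomial of a product of elementary steps.

## 4. Lower bounds for parallel synchronous iterative methods

Let $d\ge2$, $\mathcal G=\{1,\dots,m-1\}^d$ and $n=(m-1)^d$. From now on $A$ is defined by

$$y^TAy=\sum_{\{i,j\}}w_{ij}(y_i-y_j)^2,\qquad 1\le w_{ij}\le\Lambda, \tag{5}$$

where the sum runs over the lattice edges meeting $\mathcal G$, and $y=0$ outside $\mathcal G$. Distances and balls refer to the lattice distance. For $d=2$ and $w_{ij}=1$, this is the test matrix of [5].

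**Definition 3.** A **round** with $p$ processors and **range** $\varrho$ is a step (2) in which $B$ has at most $2p$ nonzero rows, and $B_{ij}=0$ whenever $i$ and $j$ are at distance greater than $\varrho$.

Thus each processor changes at most two unknowns, using nearby residuals. Below, $c$ and $C$ denote positive constants that depend only on $d$, $\Lambda$ and $\varrho$.

We record some estimates. If $i$ and $j$ are joined by a path of length $\ell$, then

$$|y_i-y_j|^2\le\ell\sum_{\{i',j'\}\text{ on the path}}(y_{i'}-y_{j'})^2\le\ell\,\|y\|_A^2. \tag{6}$$

It follows that

$$\|y\|_1\le C\|y\|_A\quad\text{if $y$ is supported in a ball of radius }\varrho. \tag{7}$$

Also $\|Ay\|_2\le C\|y\|_A$ for all $y$. Put $u=A^{-1}\mathbf1$ and $\tau=\|u\|_A^2=\mathbf1^Tu$. Using the distance to the boundary as a test vector, we get

$$\tau=\max_{y\ne0}\frac{(\mathbf1^Ty)^2}{\|y\|_A^2}\ge cm^{d+2},\qquad \lambda_{\min}(A)\le Cm^{-2}. \tag{8}$$

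Part (iii) of the next theorem adapts the energy argument of Paterson, Peres, Thorup, Winkler and Zwick [14] and of Florescu, Peres and Rácz [8]. Part (ii) is analogous to Zalka's square-root limit for parallel quantum search [21].

**Theorem 4.** Let $A$ be given by (5). Let $T=T_q\cdots T_1$, with $T_t=I-B_tA$, be a product of rounds with $p$ processors and range $\varrho$. Suppose that $\|T\|_A\le1/2$.

(i) In all cases, $q\ge c(n/p+m)$.

(ii) If all the rounds are nonexpansive, then $q\ge c\,m^{1+d/2}/\sqrt p$.

(iii) If all the rounds are of the same type, then $q\ge c\,m^{d+2}/p$.

Moreover, without the assumption on $\|T\|_A$, rounds of the same type satisfy $\rho(T)\ge1-Cq/m^2$.

*Proof.* Since $\mathbf1^TTu=\langle u,Tu\rangle_A$, the assumption gives

$$\mathbf1^T(u-Tu)\ge\tau/2. \tag{9}$$

(i) Every unknown must be changed in some round, for otherwise $1$ is an eigenvalue of $T$. Hence $2pq\ge n$.

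Write $T=I-BA$, where $B=\sum_tT_q\cdots T_{t+1}B_t$ has range at most $\ell=q(\varrho+1)$. For every $f$,

$$\tfrac12f^TA^{-1}f\le f^TBf\le\tfrac32f^TA^{-1}f.$$

Cut $\mathcal G$ into slabs of $\ell$ consecutive layers, the last possibly thinner. Let $f_\nu$ be the indicator of a slab and $n_\nu$ its number of points. Applying (6) along the lines crossing the slab gives $(f_\nu^Ty)^2\le n_\nu\ell m\|y\|_A^2$. That is, $f_\nu^TA^{-1}f_\nu\le n_\nu\ell m$.

The matrix $B$ does not couple distinct slabs whose numbers have the same parity. Splitting $\mathbf1$ into its even and odd slabs, and using the positivity of the form $f^TBf$, we obtain

$$\tau/2\le\mathbf1^TB\mathbf1\le2\sum_\nu f_\nu^TBf_\nu\le3n\ell m.$$

By (8), $q\ge cm$.

(ii) Since $q\ge1$, we may assume $m>4\varrho+6$. Given $j\in\mathcal G$, choose $j'\in\mathcal G$ at distance $2\varrho+2$ and put $g=e_j-e_{j'}$. By (6), $\|A^{-1}g\|_A\le C$. Therefore

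$$\|B_tg\|_A=\|(I-T_t)A^{-1}g\|_A\le C.$$

The vectors $B_te_j$ and $B_te_{j'}$ have disjoint, nonadjacent supports, so they are orthogonal. Thus $\|B_te_j\|_A\le C$, and the column sums of $B_t$ are bounded by (7). At most $Cp$ columns are nonzero, so $\|B_t^T\mathbf1\|_2\le C\sqrt p$.

Let $y_t=T_t\cdots T_1u$. Then $\|y_t\|_A\le\sqrt\tau$, and

$$\mathbf1^T(y_{t-1}-y_t)=\mathbf1^TB_tAy_{t-1}\le C\sqrt{p\tau}.$$

Summing over $t$ and using (8) and (9) proves (ii).

(iii) We may assume that the rounds are of the first type. Otherwise we pass to $T^*$, which changes $p$ by at most a constant factor.

Let $S_i$ be the ball of radius $\varrho$ about $i$ in $\mathcal G$. The $i$th row $g^T$ of $B_t$ is supported in $S_i$ and satisfies $g^TA\le e_i^T$. Restricting to $S_i$ and multiplying by $A_{S_i}^{-1}\ge0$ gives

$$0\le g^T\le e_i^TA_{S_i}^{-1}. \tag{10}$$

Hence $(T_ty)_i\ge(Z_{S_i}y)_i$ for every $y$ in the cone $\mathcal K=\{y:Ay\ge0\}$.

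Each $Z_S$ is nonnegative, maps $\mathcal K$ into itself, and satisfies $Z_Sy\le y$ on $\mathcal K$. Let $Y_t$ be the product, in any order, of the $Z_{S_i}$ over the nonzero rows $i$ of $B_t$. For $y\in\mathcal K$ we have $Y_ty\le y$, and $Y_ty\le Z_{S_i}y$ for each such $i$. Thus $T_ty\ge Y_ty$. Since $T_t\ge0$, induction gives

$$Tu\ge Y_q\cdots Y_1u.$$

The right-hand side arises from $u$ by at most $2pq$ orthogonal projections. Their decrements $\delta_\nu$ are supported in balls of radius $\varrho$ and satisfy $\sum\|\delta_\nu\|_A^2\le\tau$. By (7), (9) and the Cauchy–Schwarz inequality,

$$\tau/2\le\sum_\nu\mathbf1^T\delta_\nu\le C\sqrt{pq\tau}.$$

This proves (iii).

For the last assertion, again assume the first type. Let $Av=\lambda v$ with $v>0$ and $\lambda=\lambda_{\min}(A)$. Since $Av\ge0$, adjacent points satisfy $v_j\le2d\Lambda v_i$. The entries of $A_{S_i}^{-1}$ are bounded by (7), so (10) gives $B_tv\le Cv$. By (8), $T_tv\ge(1-C/m^2)v$. If $m^2\ge C$, it follows that $\rho(T)\ge(1-C/m^2)^q\ge1-Cq/m^2$. Otherwise the assertion is trivial. $\square$

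For the red–black partition, both steps (3) have range one. For the Laplacian, the best $\theta$ in Theorem 1 gives a spectral radius $1-\pi/m+O(m^{-2})$. By Theorem 4, no fixed number of bounded-range splittings of one type can achieve this.

## 5. Parallel synchronous alternating iterative methods of mixed type

We now show that elementary steps attain the bound of Theorem 4(i).

**Theorem 5.** Let $A$ be given by (5), with $d\ge2$ and $m=2^L\ge16$, and let $p\ge1$. There are

$$q\le C(n/p+m)$$

rounds of range one, alternately of the first and second type, such that

$$\|T_q\cdots T_1\|_A\le\tfrac12.$$

Each round consists of at most $p$ elementary steps on disjoint, mutually nonadjacent edges. There are at most $Cn$ elementary steps in all. The rounds do not depend on $b$ or on the initial vector, and $C$ depends only on $d$ and $\Lambda$.

We first construct a multilevel cycle with a uniform contraction factor. We then factor it exactly into elementary steps, storing its intermediate quantities in the residual of the current iterate.

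### 5.1. A multilevel cycle

For $0\le k<L$ and $\alpha\in\{1,\dots,2^{L-k}-1\}^d$, consider the multilinear nodal vectors

$$\phi_{k,\alpha}(i)=\prod_{\nu=1}^d\max\{0,\,1-|2^{-k}i_\nu-\alpha_\nu|\}.$$

With $|\epsilon|=\sum_\nu|\epsilon_\nu|$, they satisfy

$$\phi_{k+1,\alpha}=\sum_{\epsilon\in\{-1,0,1\}^d}2^{-|\epsilon|}\phi_{k,2\alpha+\epsilon}. \tag{11}$$

We use the optimality of the preconditioner of Bramble, Pasciak and Xu [2]; see Oswald [13] and Dahmen and Kunoth [6]. It states that there are $c_0,C_0>0$, independent of $L$, such that

$$c_0\|y\|_A^2\le\sum_{k=0}^{L-1}2^{k(2-d)}\sum_\alpha\langle\phi_{k,\alpha},y\rangle_A^2\le C_0\|y\|_A^2. \tag{12}$$

Equivalently, $\sum_{k,\alpha}2^{k(2-d)}\phi_{k,\alpha}\phi_{k,\alpha}^T$ is spectrally equivalent to $A^{-1}$. The usual statement concerns the finite element stiffness matrix. It applies to (5) because the two matrices are spectrally equivalent, with constants depending only on $d$ and $\Lambda$.

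Let $R$ be the set of red points, whose coordinate sum is even, and let $R'$ be its complement. Put

$$X=C_0^{-1}\sum_{k=3}^{L-1}2^{k(2-d)}\sum_\alpha\phi_{k,\alpha}\phi_{k,\alpha}^*,\qquad
\widehat T=Z_{R'}Z_R(I-X)Z_R.$$

**Lemma 3.** $\|\widehat T\|_A\le1-c$.

*Proof.* Each of the four factors is $I-Y$, where $Y$ is self-adjoint with spectrum in $[0,1]$. Hence

$$\|Yv\|_A^2\le\langle Yv,v\rangle_A\le\|v\|_A^2-\|(I-Y)v\|_A^2.$$

Let $\|y\|_A=1$ and $\delta=(1-\|\widehat Ty\|_A^2)^{1/2}$. Each factor moves its input by at most $\delta$, so each input is within $3\delta$ of $y$. It follows that $\|Y^{1/2}y\|_A\le4\delta$ for each $Y$. Therefore

$$\langle Xy,y\rangle_A\le16\delta^2,\qquad \sum_i\frac{(Ay)_i^2}{a_{ii}}\le32\delta^2.$$

The levels $k\ge3$ in (12) contribute $C_0\langle Xy,y\rangle_A$. The levels $k\le2$ contribute at most $C\|Ay\|_2^2$. Thus $c_0\le C\delta^2$. $\square$

### 5.2. Factorization of the cycle

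*Proof of Theorem 5.* By Lemma 3, a bounded power of $\widehat T$ has norm at most $1/2$. It therefore suffices to realize $\widehat T$ within the stated bounds.

*Registers and instructions.* No two red points are adjacent. So the error $A^{-1}b-x$ can be written uniquely as

$$y+\sum_{i\in R}\sigma_ie_i,\qquad y\perp V_R,\qquad \sigma_i=\frac{(b-Ax)_i}{a_{ii}}.$$

We regard $\sigma_i$ as the content of a register at $i$. The step $Z_R$ clears all registers and preserves $y$.

The vector $\psi_\alpha=Z_R\phi_{3,\alpha}$ has bounded entries, is supported within a bounded distance of $8\alpha$, and is orthogonal to $V_R$. Each of the following instructions is a step (2) that changes only the quantity indicated.

| Instruction | Matrix $B$ |
|---|---|
| $\sigma_i\leftarrow\beta\sigma_i+\gamma\sigma_j$ | $(1-\beta)e_ie_i^T/a_{ii}-\gamma e_ie_j^T/a_{jj}$ |
| $\sigma_i\leftarrow\sigma_i+\gamma\langle\phi_{3,\alpha},y\rangle_A$ | $-\gamma e_i\psi_\alpha^T$ |
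| $y\leftarrow y-\sigma_i\psi_\alpha$ | $\psi_\alpha e_i^T/a_{ii}$ |

Call the points $8\alpha\in\mathcal G$ *hubs*, and let $\iota=(1,0,\dots,0)$. The hub $8\alpha$ owns the four red points

$$8\alpha,\quad 8\alpha+2\iota,\quad 8\alpha+4\iota,\quad 8\alpha+6\iota,$$

all of which lie in $\mathcal G$. The first two registers hold variables and the third carries messages. No instruction addresses the fourth, so it remains zero after an initial application of $Z_R$.

Consider an instruction $T$ that has bounded coefficients and involves only points within a bounded distance of a hub. Let $h$ be the fourth point of that hub. Since $\sigma_h=0$ before and after the instruction, $T$ has the same effect as $Z_hTZ_h$.

Choose a box $S\subset\mathcal G$ of bounded size containing $h$ and the support of the instruction. There are finitely many shapes of such boxes, and the weights lie in $[1,\Lambda]$. By Theorem 3, the instruction can be performed by at most $C$ elementary steps in $S$. The same is true of a point relaxation $Z_i$, by Lemma 2, and we count it as an instruction too.

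*The program.* We use a variable $s_{k,\alpha}$ for every nodal vector of level $k\ge3$. Store $s_{3,\alpha}$ in the first register of the hub $8\alpha$. For $k\ge4$, store $s_{k,\alpha}$ in the second register of the hub $2^k\alpha+2^{k-1}\iota$. These locations are distinct, because $2^{k-1}$ is the largest power of two dividing the first coordinate of that hub.

Perform the following operations.

1. Apply $Z_R$.
2. For all $\alpha$, set $s_{3,\alpha}=C_0^{-1}2^{3(2-d)}\langle\phi_{3,\alpha},y\rangle_A$.
3. For $k=3,\dots,L-2$, and for each $\epsilon$ in turn, add $2^{2-d-|\epsilon|}s_{k,2\alpha+\epsilon}$ to $s_{k+1,\alpha}$ for all $\alpha$.
4. For $k=L-2,\dots,3$, and for each $\epsilon$ in turn, add $2^{-|\epsilon|}s_{k+1,\alpha}$ to $s_{k,2\alpha+\epsilon}$ for all $\alpha$.
5. For all $\alpha$, replace $y$ by $y-s_{3,\alpha}\psi_\alpha$.
6. Apply $Z_R$ and then $Z_{R'}$.

By (11), after operation 3 we have $s_{k,\alpha}=C_0^{-1}2^{k(2-d)}\langle\phi_{k,\alpha},y\rangle_A$. Thus $Xy=\sum_{k,\alpha}s_{k,\alpha}\phi_{k,\alpha}$. Again by (11), after operation 4 we have $Xy=\sum_\alpha s_{3,\alpha}\phi_{3,\alpha}$. Operation 5 therefore replaces $y$ by $y-Z_RXy=Z_R(I-X)y$. The whole program multiplies the error by $\widehat T$.

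*Communication.* We route the additions in operations 3 and 4 as on a processor array (compare Chan and Schreiber [4]). For fixed $k$ and $\epsilon$, the source and target hubs differ by a vector of length $O(2^k)$ that does not depend on $\alpha$.

Copy each source into the message register of its hub. Pass the copy from hub to neighboring hub along a shortest path, and then add the required multiple to the target. Use translates of one path and advance all messages together. The hubs form a box, so the paths stay among them. The positions of distinct messages differ by nonzero vectors in $2^{k+1}\mathbb Z^d$, while neighboring hubs are at distance $8$. Hence no message overwrites another.

For fixed $k$ and $\epsilon$ this gives $O(2^k)$ phases. Each consists of at most $(m/2^{k+1})^d$ local instructions with bounded coefficients, which can be performed in any order. Operations 1, 2, 5 and 6 add five such phases, with at most $n$ instructions each. Since $d\ge2$, the program has $O(m)$ phases and

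$$O\Bigl(n+m^d\sum_k2^{k(1-d)}\Bigr)=O(n)$$

instructions.

*Rounds.* Within a phase, the box of an instruction meets or is adjacent to a bounded number of other boxes. So the phase splits into a bounded number of groups with disjoint, nonadjacent boxes. Steps $B$ and $B'$ in different boxes of a group satisfy $BAB'=B'AB=0$. Their simultaneous and successive applications therefore agree.

A phase with $N$ instructions thus takes $O(1+N/p)$ rounds. At the cost of a factor two, we perform steps of the first type only in odd rounds and steps of the second type only in even rounds. By Lemma 1, each round then has the corresponding type. Summing over the phases gives $O(m+n/p)$ rounds. $\square$

Repeating these rounds reduces the energy norm of the error by a factor $\varepsilon\le1/2$ in $O((n/p+m)\log(1/\varepsilon))$ rounds. The method carries no vector other than $x$ from one round to the next.

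Blocks of size two are the smallest for which Theorem 5 can hold. A step of either type supported on one point is of both types, so Theorem 4(iii) applies to every sequence of such steps.

## 6. Numerical illustration

For the five-point Laplacian with the red–black partition, $\mu=\cos(\pi/m)$, and the best value allowed in Theorem 1 is $\theta=\sin(\pi/m)$. Table 1 evaluates the closed formulas at the two sizes used in [5]. It does not report computer experiments.

**Table 1.** Spectral radius for two sweeps.

| Method | Formula | $n=1024$ | $n=4096$ |
|---|---|---|---|
| Gauss–Seidel, or either splitting (3) alone | $\mu^4$ | 0.9820 | 0.9953 |
| The splittings (3), alternated | $(1-\theta)\mu^2$ | 0.8968 | 0.9495 |
| Optimal SOR | $\left(\frac{1-\theta}{1+\theta}\right)^2$ | 0.6829 | 0.8241 |

Alternation multiplies the asymptotic rate of either splitting by about $6$ and $11$ at these sizes, and the factor grows linearly with $m$. As $m\to\infty$, the resulting rate is one quarter of that of optimal SOR.

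The method of Theorem 5 has a better order than SOR, with work $O(n)$ in place of $O(n^{3/2})$ in two dimensions. Its constants are large, however. It determines the complexity of local alternating methods on this problem and is not proposed as a replacement for multigrid.
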